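# Arbitrarily rare tie-breaking moves the phase boundary of random threshold networks with many inputs per node

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the threshold networks used to model the yeast cell cycle, a node keeps its state when its input equals the threshold. Two versions of the annealed approximation give conflicting phase diagrams for random networks with this rule. We study quenched networks in which a tie is decided by a coin toss with probability $\epsilon$. The network is infinitely large, the threshold is an integer $h\le 0$, and the number $K$ of inputs is large at fixed annealed sensitivity $\lambda$. For $\epsilon=0$, we prove that the network freezes whenever $\lambda<1$. For every $0<\epsilon<1$, this region splits at $\lambda=1/2$. Below this value perturbations heal. For $1/2<\lambda<1$, they grow exponentially at a rate of order $\epsilon$ and reach a density of order $1/K$ regardless of $\epsilon$, and all but an exponentially small proportion of the nodes keep changing. For $h=0$ with unbiased couplings and initial states, we also prove that every node freezes if $\epsilon=0$ and $K\le 11$, and that no node freezes if $\epsilon>0$.

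## I. INTRODUCTION

A threshold network describes gene regulation by $N$ binary variables $\sigma_i\in\{0,1\}$. In the random ensemble considered here, every node has $K$ inputs, drawn independently and uniformly. Each link has coupling $+1$ with probability $p\ge 1/2$ and $-1$ otherwise. Links and couplings never change. Let $H_i(t)$ be the sum of the states of the inputs of node $i$, weighted by their couplings, and let the threshold $h\le0$ be an integer.

Independently for every node and time, a *reset* occurs with probability $\epsilon$ and supplies a fair random bit $\zeta_i(t)$. The parallel update is

$$
\sigma_i(t+1)=\begin{cases}
1, & H_i(t)>h,\\
0, & H_i(t)<h,\\
\sigma_i(t), & H_i(t)=h\ \text{and no reset},\\
\zeta_i(t), & H_i(t)=h\ \text{and a reset}.
\end{cases}\tag{1}
$$

For $\epsilon=0$ this is the rule of the cell-cycle model of Li et al. [1]. Random decisions at ties were added to that model in [2, 3]. A reset amounts to shifting the threshold for one step by an arbitrarily small amount, so it would have no effect at a non-integer threshold.

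Szejka, Mihaljev and Drossel [4] studied the case $\epsilon=0$, $p=1/2$ with the annealed approximation [5]. For integer $h$ their sensitivity is $\lambda=\frac K2P(H=h)$, and they predicted a frozen phase for $\lambda<1$. Their simulations showed deviations, which they attributed to memory. They closed by asking whether the many fixed points created by ties are meaningful or are artefacts of the rule.

Zañudo, Aldana and Martínez-Mekler [6] treated the state of a node as independent of its inputs, an option mentioned but set aside in [4]. For large $K$ this gives the sensitivity $2\lambda$, which is also the value at the neighbouring non-integer thresholds. At $h=0$, the transition lies at $K=1$ according to [6], and between $K=12$ and $13$ according to the calculation in [4]. Mozeika and Saad [7] obtained exact equations for the quenched model. These involve exponentially many order parameters and were evaluated only for short times. The critical line at large negative thresholds was calculated for a rule without memory by Rohlf [8].

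We show that at large $K$ each of the two criteria has an exact meaning. The condition $\lambda<1$ guarantees freezing when the memory is perfect. When the memory fails at any positive rate, this region is divided by a phase transition at $2\lambda=1$. In between, an arbitrarily weak noise makes a frozen network chaotic, although both copies of the network receive the same noise. This differs from random Boolean networks, where a jump at zero noise signals that the noiseless network is already chaotic [9].

## II. THE PHASE DIAGRAM

### A. Results

The initial states are independent and equal to 1 with a fixed probability $b_0\in(0,1)$. A second copy $\sigma'$ is obtained by redrawing each initial state with probability $\delta\in(0,1]$. It has the same links, couplings, resets and bits. We always take the limit $N\to\infty$ first, and consider three quantities.

- $d_t$ is the proportion of nodes that are *damaged* at time $t$, that is, have $\sigma_i(t)\ne\sigma'_i(t)$. We write $d_\infty=\limsup_t d_t$.
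- $\chi_t=\lim_{\delta\to0}d_t/d_0$ is the mean number of nodes damaged at time $t$ by changing one initial state.
- $\phi$ is the proportion of nodes that change their state infinitely often.

Put $\theta=(2p-1)K-h$. We let $K\to\infty$, with $h$ and $p$ depending on $K$ in such a way that

$$
\sqrt{\frac K{8\pi}}\;e^{-\theta^2/2K}\longrightarrow\lambda\in(0,\infty).\tag{2}
$$

By Lemma 1 below, $\lambda$ is the limit of $\frac K2P(H=h)$, the sensitivity of [4]. Condition (2) covers unbiased couplings with negative thresholds, as in [4]. It also covers the yeast threshold $h=0$ with a small excess of activating links, as in [6].

**Theorem 1.** *Assume (2). There are constants $K_0$ and $C$, independent of $\epsilon$ and $\delta$, such that the following holds for $K\ge K_0$.*

*(a) If $\epsilon=0$ and $\lambda<1$, then $\phi=0$, and $\sup_t d_t\to0$ as $\delta\to0$.*

*(b) If $0<\epsilon<1$ and $\lambda<1/2$, then $d_\infty=0$ for every $\delta$. Moreover, $K\phi\to2\lambda/(1-2\lambda)$ uniformly in $\epsilon$.*

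*(c) If $0<\epsilon<1$ and $\lambda>1/2$, then $\phi\ge1-e^{-K/C}$.*

*(d) If $0<\epsilon<1$ and $1/2<\lambda<1$, then for every $\delta$*

$$
\frac1{CK}\le d_\infty\le\frac CK,\qquad
\frac\epsilon C\le\liminf_{t\to\infty}\frac{\ln\chi_t}t\le\limsup_{t\to\infty}\frac{\ln\chi_t}t\le C\epsilon .
$$

*For $\lambda\ge1$ the two lower bounds hold for $\epsilon_0\le\epsilon<1$, with $K_0$ and $C$ depending on $\epsilon_0>0$.*

Part (d) is the main result. Since $K_0$ does not depend on $\epsilon$, one may fix the ensemble and let $\epsilon\to0$. The damage then remains of the order of the proportion of tied nodes, whereas at $\epsilon=0$ it vanishes with $\delta$.

For small $K$ we obtain the corresponding jump in $\phi$.

**Theorem 2.** *Let $h=0$ and $p=b_0=1/2$. If $\epsilon=0$ and $K\le11$, then $\phi=0$, and $\sup_td_t\to0$ as $\delta\to0$. If $\epsilon>0$, then $\phi=1$ for every $K\ge1$.*

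The factor 2 between the two criteria has a simple origin. A *flip* of one input is passed on by a tied node only if it continues the previous movement of the input sum, which happens at most half of the time. A *lasting difference* in one input shifts the sum by one unit. After a reset there is exactly one value of the remaining sum at which this shift matters. Flips are therefore multiplied by at most $\lambda$, and lasting differences by $2\lambda$. The main work, in Section III D, is to show that the second factor governs the actual damage.

### B. The sum of the inputs

For fixed $t$, the nodes up to $t$ steps upstream of a given node form a tree with probability tending to 1 as $N\to\infty$ [7, 10]. We may thus work on the infinite $K$-ary tree. Let $X$ and $Y$ be the trajectories of the root in the two copies. The pairs $(X_k,Y_k)$ of its inputs are independent and have the same law as $(X,Y)$. They are independent of the couplings $c_k$, the resets and the initial state of the root. The law of $(X,Y)$ is symmetric under exchange of the copies.

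We write $H=\sum_kc_kX_k$, $\mu=2\lambda$ and $\gamma=\theta/K$. Then $\gamma\sim\sqrt{\ln K/K}$ and $0\le2p-1\le\gamma$. Constants $C$ may change from line to line. They and all $o(1)$ terms are uniform in $\epsilon$, $\delta$ and time.

**Lemma 1.** *Let $L$ be a sum of $K-n$ independent variables, each of which is 0 with probability $u$ and is otherwise distributed like a coupling. Assume $u\ln K\to0$.*

*(i) For all $n$ and $j$, $KP(L=h+j)\le Ce^{\gamma(n+|j|)}$.*

*(ii) If $Ku\to\infty$, then $C$ can be replaced by $\mu+o(1)$, and $KP(L=h+j)=\mu+o(1)$ for $n,|j|\le K^{1/3}$.*

*(iii) Let $x_K=K^{1/2}(\ln K)^{-1/4}$. If $n\le K^{2/3}$ and $I\subset[-x_K,x_K]$ is an interval of integers with $|I|\to\infty$, then $KP(L-h\in I)=(\mu+o(1))\sum_{j\in I}e^{\gamma j}$.*

*Proof.* For $n>K^{2/3}$ the upper bounds exceed $K$, so assume $n\le K^{2/3}$. Let $\tilde P$ be obtained by tilting each summand $\xi$ with $e^{-\gamma\xi}$. We have

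$$
\ln Ee^{-\gamma\xi}=-\gamma(2p-1)+\gamma^2/2+O(u\gamma^2+\gamma^3).
$$

Together with (2) this gives, uniformly in $j$,

$$
KP(L=h+j)=(\mu+o(1))\,e^{\gamma j}\sqrt{2\pi K}\;\tilde P(L=h+j).\tag{3}
$$

Under $\tilde P$, the sum has mean $h+o(\sqrt K)$ and variance $K(1+o(1))$. The characteristic function of a summand satisfies

$$
|\tilde Ee^{is\xi}|^2\le1-\tfrac12\sin^2s-\tfrac u2(1-\cos s).
$$

Fourier inversion gives $\tilde P(L=h+j)\le C/\sqrt K$, which proves (i). If $Ku\to\infty$, the neighbourhood of $s=\pi$ is negligible and the local central limit theorem holds, which proves (ii). For (iii), cut $I$ into intervals whose lengths diverge but are $o(1/\gamma)$, and apply the Berry–Esseen theorem to each. ∎

Let $u_t=P(X(t)=0)$, so that $P(H(t)<h)\le u_{t+1}\le P(H(t)\le h)$. Since $EH(0)\ge h+b_0\theta$, Hoeffding's inequality bounds $u_1$ by a negative power of $K$. Induction with (3) and (iii) then gives

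$$
\frac1{C\gamma}\le Ku_t\le\frac C\gamma\qquad(t\ge2).\tag{4}
$$

We will repeatedly use the following decomposition. Take a time window $W=[s,t]$ with $s\ge2$. Call an input *quiet* if its pair of trajectories satisfies a prescribed condition which implies that $X_k$ is constant on $W$. Call it *active* otherwise. Let $n$ be the number of active inputs and $m=En$. On $W$ we have

$$
H(r)=L+S(r),
$$

where the constant $L$ comes from the quiet inputs and $S$ from the active ones. Given the active inputs, with their couplings, and the resets, $L$ has the law described in Lemma 1. If $m$ is bounded, then $Ku\to\infty$ by (4).

Suppose that an event $\mathcal E$ forces $L$ into a set of $\nu$ integers within distance $n+1$ of $h$, and that this set is determined by the active inputs and the resets. For bounded $m$, Lemma 1 gives

$$
KP(\mathcal E)\le(\mu+o(1))\,E_0\big[\nu\,e^{3\gamma n}\big].\tag{5}
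$$

Under $E_0$ the couplings of the active inputs are fair signs. This change of measure costs at most $(2p)^n\le e^{\gamma n}$. If only $m\le C/\gamma$ is known, (5) holds with the prefactor $C$.

The weight $e^{3\gamma n}$ is a product over independent inputs, and $Ee^{a\gamma n}\le\exp(m(e^{a\gamma}-1))$. For bounded $m$, the weight therefore changes the mean of a nonnegative function of at most three inputs, or of a sum of such functions, by a factor $1+o(1)$.

### C. Time evolution of the flip rate

We say that $X$ *flips* at time $r$ if $X(r)\ne X(r-1)$, and put $a_r=KP(X\text{ flips at }r)$. By (4), $a_r$ and $Kd_r$ are at most $C/\gamma$ for $r\ge3$.

Let the active inputs be those that flip at $r$. The root can flip at $r+1$ only if $h$ lies between $H(r-1)$ and $H(r)$, endpoints included. Given $n$, this allows on average at most $1+\sqrt n$ values of $L$. By (5) and the Cauchy–Schwarz inequality, $a_{r+1}\le C(1+\sqrt{a_r})$. The same argument with the damaged inputs gives $Kd_{r+1}\le C(1+\sqrt{Kd_r})$. Hence there is a time $t_0\ge3$, independent of $\epsilon$ and $\delta$, with

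$$
a_r\le C,\qquad Kd_r\le C\qquad(r\ge t_0).\tag{6}
$$

This is the upper bound on $d_\infty$ in Theorem 1(d).

Next we take the memory into account. Fix $W=[s,t]$, the trajectories of the active inputs and the reset times. Let the couplings and bits be fair. Call $r\in(s,t]$ a *move* if it is a reset or if $S(r)\ne S(r-1)$. Let $k_r$ be the number of inputs that flip at $r$, and let $F_r$ be the event that $k_r=1$ and $r$ is the first move. Let $\nu_r$ be the number of values of $L$ for which the root flips at $r+1$ for at least one value of $X(s)$.

**Lemma 2.** *We always have $\nu_r\le k_r+1$. If $r$ is not a reset, then $\nu_r\le k_r$ and $E_0\nu_r\le k_r/2+P_0(F_r)$.*

*Proof.* The first bound holds because $h$ must lie between $H(r-1)$ and $H(r)$. Without a reset we also need $H(r)\ne h$, so $\nu_r\le|S(r)-S(r-1)|$. The mean absolute value of a sum of $k$ fair signs is $1$ for $k=2$, is $3/2$ for $k=3$, and is at most $\sqrt k\le k/2$ for $k\ge4$. Only the case $k_r=1$ remains.

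Let input $j$ be the one that flips, and fix $c_j$. Suppose it raises $S$; the other case is symmetric. A flip of the root requires $H(r-1)=h$ and $X(r)=0$. Outside $F_r$, this means that the last move before $r$ was a reset with bit 0, or an increase of $S$ without a reset. Call such a configuration favourable.

Pair the configurations by reversing all bits and all couplings other than $c_j$. Let $r'$ be the previous flip of $j$, with $r'=s$ if there is none in $(s,r)$.

- If there is a move in $(r',r)$, or if $r'>s$ is a reset, exactly one member of the pair is favourable.
- Otherwise, if $r'>s$, input $j$ lowered $S$ at $r'$. In at least one member of the pair, the other inputs did not raise $S$ in total at $r'$. That member is not favourable.
- In the remaining case $F_r$ holds.

Thus at most half of the configurations are favourable. ∎

Put $\tau=\lceil1/\epsilon\rceil$, with $\tau=\infty$ for $\epsilon=0$. Define

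$$
A([s,t])=\sum_{s<r\le t}a_r,\qquad z_r=KP\big(X\text{ flips at }r,\ X(r)\ne Y(r)\big).
$$

**Lemma 3.** *Let $\lambda<\lambda'<1$, and let $K$ be large.*

*(i) There is a constant $M$ with $A([s,t])\le M$ whenever $s\ge t_0$ and $t-s\le\tau$.*

*(ii) If $\epsilon>0$, there is a time $t_1$, independent of $\delta$, such that*

$$
z_{r+1}\le\lambda'z_r+C\epsilon\,Kd_r\qquad(r\ge t_1).\tag{7}
$$

*Proof.* Let the active inputs be those that are not constant on $W=[s,t]$, so that $m\le A(W)$. As long as $A(W)$ is bounded, (5), (6) and Lemma 2 give

$$
a_{r+1}\le(\lambda+o(1))a_r+C\epsilon+C\,E_0\big[e^{3\gamma n};F_r\big]\qquad(s<r\le t).\tag{8}
$$

The events $F_r$ are disjoint. If $t-s\le\tau$, summing (8) and adding $a_{s+1}$ yields

$$
A([s,t+1])\le\lambda'A([s,t])+C_1 .
$$

For large $K$, the constant $C_1$ does not depend on the assumed bound on $A(W)$. Induction on $t$ proves (i) with $M=C_1/(1-\lambda')$.

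For (ii), take $W=[r-Q\tau-1,r]$ with a large fixed integer $Q$. By (i), $A(W)$ is bounded. The event $F_r$ requires $Q\tau$ steps without a reset. This has probability at most $e^{-Q}$, independently of the inputs. Hence (8) gives $a_{r+1}\le\lambda'a_r+C\epsilon$, and so $a_r\le C\epsilon$ from some time $t_1$ on.

Now also count as active the inputs that are damaged at $r$. By (6), $m$ stays bounded. If $X$ flips at $r+1$, its new value is dictated by $H(r)$ or by a reset. It can then differ from $Y(r+1)$ only if some input is damaged at $r$. We apply (5) and Lemma 2 to three cases.

- There is a reset at $r$. This contributes at most $C\epsilon Kd_r$ to $z_{r+1}$.
- There is no reset, some input flips, and a different input is damaged. This contributes at most $Ca_rKd_r\le C\epsilon Kd_r$.
- There is no reset, exactly one input flips, and this input is damaged. This contributes at most $(\lambda+\mu e^{-Q}+o(1))z_r$.

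Adding the three terms proves (7). ∎

Finally, let $m(W)=KP(X\text{ is not constant on }W)$. The root is constant on $W+1$ unless $\min_WH\le h\le\max_WH$. For bounded $m(W)$, we obtain from (5)

$$
m(W+1)\le(\mu+o(1))\,E_0\big[(1+\max_WS-\min_WS)\,e^{3\gamma n}\big].\tag{9}
$$

## III. DAMAGE SPREADING

### A. $\epsilon=0$

For $\lambda<1$, Lemma 3(i) gives $\sum_ra_r<\infty$, and therefore $\phi=0$. For every $T$,

$$
\sup_td_t\le\max_{t\le T}d_t+\frac2K\sum_{r>T}a_r .\tag{10}
$$

The first term vanishes as $\delta\to0$, because it involves finitely many initial states. Letting $T\to\infty$ proves Theorem 1(a).

### B. Following the damage backwards

From now on $0<\epsilon<1$. There is no closed recursion for $d_t$, so we use a larger set of observables. A *test* is an increasing, nonconstant Boolean function $f$ of finitely many values of a trajectory. It *lives on* $U$ if it depends only on the times in $U$. Put

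$$
D(f)=P\big(f(X)\ne f(Y)\big).
$$

The test $f(x)=x(t)$ gives $D(f)=d_t$.

Let $f$ live on $U$, and let $W$ be a window containing $U-1$. Suppose that $W$ contains a reset at or before time $\min U-1$. We call this an *early reset*. It erases the earlier history of the root, so $f(X)=\Phi(H)$, where $\Phi$ is an increasing function of $H|_W$ that is determined by the resets and their bits. We have $\Phi=0$ if $H<h$ throughout $W$, and $\Phi=1$ if $H>h$ throughout $W$.

Single out input $k$, and split the others into quiet and active ones, so that $H=L+S+c_kX_k$. There is exactly one integer $\ell$ with

$$
\Phi(\ell+S)=0,\qquad\Phi(\ell+1+S)=1,
$$

and it satisfies $h-n-1\le\ell\le h+n$. There are three possibilities.

- If $c_k=1$ and $L=\ell$, then $f(X)=g(X_k)$ with $g(x)=\Phi(\ell+S+x)$.
- If $c_k=-1$ and $L=\ell+1$, then $f(X)=1-g(X_k)$ with $g(x)=1-\Phi(\ell+1+S-x)$.
- In all other cases, monotonicity shows that $f(X)$ does not depend on $X_k$.

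Thus input $k$ matters for exactly one value of $L$, and it then enters through a test $g$ that lives on $W$.

### C. $\lambda<1/2$

Choose $\mu<\mu'<1$. Since $\max S-\min S\le n$, equation (9) gives

$$
m(W+1)\le(\mu+o(1))(1+m(W))\tag{11}
$$

as long as $m(W)$ is bounded. With (6) we get $m([s,t+1])\le C+\mu'm([s,t])$. By induction, $m(W)$ is bounded uniformly over all windows in $[t_0,\infty)$.

Let $\bar D(s)$ be the supremum of $D(f)$ over the tests living on $[s,\infty)$. Take $s'>s\ge t_0$, a test $f$ living on $[s',\infty)$, and a window $W$ that starts at $s$. There is an early reset except with probability at most $(1-\epsilon)^{s'-s}$.

If there is one, we pass from $f(X)$ to $f(Y)$ by replacing $X_k$ with $Y_k$ for one $k$ after the other. At step $k$, the other $K-1$ trajectories are independent, have the law of $X$, and are independent of $(X_k,Y_k)$. By Section III B and Lemma 1(ii), this step changes the value of $\Phi$ with probability at most $\mu'\bar D(s)/K$. Therefore

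$$
\bar D(s')\le\mu'\bar D(s)+(1-\epsilon)^{s'-s}.
$$

Letting first $s'$ and then $s$ tend to infinity gives $\bar D(s)\to0$. Hence $d_\infty=0$.

### D. $\lambda>1/2$

We assume that $\lambda<1$ or $\epsilon\ge\epsilon_0$. The bound of Lemma 3(i) holds in both cases, in the second one by (6).

Choose $\kappa>0$, an integer $Q$, and $\rho$ with

$$
\mu(1-\kappa-e^{-Q})>\rho>1.
$$

A large square number $R$ will be fixed below, and $K$ is taken large after $R$. Until $R$ is fixed, the constants $C$ do not depend on it. Call a window *clean* if it starts after $t_0$, has at most $5R\tau$ steps, and satisfies

$$
KP(X\ne Y\text{ somewhere in the window})\le\kappa .
$$

Apply Section III B in a clean window $W$. An input is now quiet if its two trajectories are equal and constant on $W$. Let $G_k$ be an event determined by $c_k$, the resets and the other active inputs, and defined in the same way for every $k$. Suppose that on $G_k$ there is an early reset, $n\le\ln K$, and no input other than $k$ is damaged in $W$.

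The events $G_k\cap\{f(X)\ne f(Y)\}$ are disjoint, since each implies that $k$ is the only input damaged in $W$. By Lemma 1(ii), the relevant value of $L$ has conditional probability $(\mu+o(1))/K$. Summing over $k$ gives

$$
D(f)\ge(\mu-o(1))\,E\big[D(g);G_1\big].\tag{12}
$$

**Lemma 4 (amplification).** *Let $f$ live on $[s,t]$, and let $W=[s-Q\tau,t-1]$ be clean. Then $D(f)\ge\rho D(g)$ for some test $g$ living on $W$.*

*Proof.* The three conditions on $G_1$ hold together with probability at least $1-\kappa-e^{-Q}-o(1)$. Apply (12). ∎

Each use of Lemma 4 gains a factor $\rho$ but makes the test longer. A long test might be exponentially insensitive to damage, which would cancel the gain. The next lemma excludes this.

**Lemma 5 (shortening).** *Let $R$ be large. Let $W$ be a clean window of $4R\tau$ steps, and let $f$ live on the interval $I$ formed by its last $3R\tau$ steps. Then there is a test $g$, living on an interval of $2R\tau$ steps in $W$, with $D(f)\ge e^{-R^{2/3}}D(g)$.*

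*Proof.* We follow the damage backwards through nodes whose other inputs are all quiet. We show that such nodes are not too rare, and that a few of them thin out any test.

*Step 1: the cost of one node.* Consider the $n$ inputs that are not constant on $W-1$, and let $\Gamma\ge n$ be their total number of flips there. By Lemma 3(i), $E\Gamma\le4RM$. Given the trajectories, the displacement of $S$ from its starting value runs through at most $\Gamma+1$ sums, each of at most $n$ fair signs. Hoeffding's inequality and a union bound give

$$
E_0[\max S-\min S\mid\text{trajectories}]\le C\sqrt{n\ln(\Gamma+2)}.
$$

By (9) and the Cauchy–Schwarz and Jensen inequalities,

$$
m(W)\le C\sqrt{R\ln R}.
$$

The probability that $c_1=1$ and that all other inputs are quiet on $W$ is therefore at least

$$
\tfrac12e^{-2(m(W)+\kappa)}\ge q:=e^{-C\sqrt{R\ln R}}.
$$

Let $B$ be the event that every stretch of $\sqrt R\,\tau$ steps in $W$ contains a reset. Then $P(B^c)\le CRe^{-\sqrt R}$. For a test $f'$ that lives on $W$ without its first $\sqrt R\,\tau$ steps, (12) gives

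$$
D(f')\ge q\,E\big[D(g);B\big],\tag{13}
$$

where $g$ is constructed from $f'$ with $S=0$ and $c_1=1$, and the average is over the resets and bits.

*Step 2: the effect of one node.* It is convenient to extend the resets to all integer times. A *gap* is an interval from one reset up to, but excluding, the next. For $S=0$ we have $\ell=h$ or $\ell=h-1$. If $r$ lies in the gap starting at $r_0$, the input sum $\ell+x$ produces

$$
X(r+1)=\begin{cases}\zeta(r_0)\vee x(r_0)\vee\dots\vee x(r),&\ell=h,\\ \zeta(r_0)\wedge x(r_0)\wedge\dots\wedge x(r),&\ell=h-1.\end{cases}
$$

Let $f'$ live on $U$, and put $V=U-1$. For each gap that meets $V$, its *piece* is the part from its start to its last point in $V$. Let $U^0$ and $U^1$ be the unions of the pieces whose reset has bit 0 and bit 1, respectively. The formula shows that $g$ lives on $U^0$ if $\ell=h$, and on $U^1$ if $\ell=h-1$.

Let $\#U$ be the number of maximal intervals of $U$, and measure the size of $U$ by

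$$
Z(U)=3\,\#U+2\epsilon|U|.
$$

The pieces are covered by $V$ and the stretches leading back from the left ends of the intervals of $V$ to the preceding reset. Each stretch has mean length at most $1/\epsilon$, so

$$
\epsilon\,E|U^0|\le\tfrac12(\epsilon|U|+\#U).
$$

At most $\#U$ pieces contain such a left end, and each belongs to $U^0$ with probability $1/2$. Every other piece begins at a reset in $V$ and is adjacent to the preceding piece. It starts a maximal interval of $U^0$ with probability $1/4$. Hence

$$
E\,\#U^0\le\tfrac12\#U+\tfrac14\epsilon|U|.
$$

Together these bounds give

$$
EZ(U^0)\le\tfrac52\#U+\tfrac74\epsilon|U|\le\tfrac78Z(U).
$$

The value of $\ell$ depends on the bits, so we must control the larger of $Z(U^0)$ and $Z(U^1)$. Given the reset times, they have the same law. Changing the bit of a piece of length $l$ changes either of them by at most $3+2\epsilon l$. By the Efron–Stein inequality, their conditional variance is at most the sum of $(3+2\epsilon l)^2$ over the pieces. For $V\subset W$ this sum has mean at most $CR$, because $W$ contains on average at most $8R$ resets and the gaps are geometric. It follows that

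$$
E\max\{Z(U^0),Z(U^1)\}\le\tfrac78Z(U)+C\sqrt R.\tag{14}
$$

*Step 3: iteration.* Start from $f$ and $U=I$, for which $Z\le CR$. Repeat the construction $J+1$ times with independent resets, where $J=\lceil4\ln R\rceil$. If $B$ occurs in every round, the sets extend at most $(J+1)\sqrt R\,\tau$ steps to the left of $I$. Hence (13) and (14) apply throughout.

By (14), the mean of $Z$ after $J$ rounds, restricted to the event that $B$ has always occurred, is at most $C\sqrt R$. The conditional mean number of pieces in the last round is at most $Z$. So with probability at least $1/2$, the event $B$ occurs in all rounds and the last round has at most $C\sqrt R$ pieces.

Given this, with probability at least $2^{-C\sqrt R}$, the pieces that start before the midpoint of $I$ all have bit 0 and the others all have bit 1. Each of $U^0$ and $U^1$ then lies in an interval of $W$ with at most

$$
\big(\tfrac32R+(J+3)\sqrt R\big)\tau\le2R\tau
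$$

steps. Iterating (13), we find a test $g$ living on such an interval with

$$
D(f)\ge q^{J+1}2^{-C\sqrt R-1}D(g)\ge e^{-C\sqrt R(\ln R)^{3/2}}D(g).
$$

For large $R$ this proves the lemma. ∎

*Proof of Theorem 1(d).* Fix $R$ so large that Lemma 5 holds and $\rho^{\lfloor R/Q\rfloor}e^{-R^{2/3}}\ge2$. Let $\Delta(t)$ be the minimum of $D(f)$ over the finitely many tests living on $(t-2R\tau,t]$. Apply Lemma 4 a total of $\lfloor R/Q\rfloor$ times and then Lemma 5 once. This gives

$$
\Delta(t)\ge2\min_{t-5R\tau\le s<t}\Delta(s),\tag{15}
$$

provided that $t\ge t_2:=t_0+8R\tau$ and that $[t-5R\tau,t-1]$ is clean.

We also need a starting value. We claim that $\Delta(t)\ge\alpha_t\delta$, with $\alpha_t>0$ independent of $\delta$. A node that starts at 1 stays there if all its inputs are constantly 1 and have positive couplings. A node that starts at 0 stays there if all its inputs are constantly 1 and have negative couplings, because $|h|<K$. By induction on $t$, each constant trajectory on $[0,t]$ occurs in both copies at once with a probability bounded below independently of $\delta$.

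Now let $|h|$ inputs of the root be constantly 1 with negative couplings, and let the others be constantly 0. Let the root start with $X=1$, $Y=0$ and have no reset up to time $t$. Then it is always tied, and every test on $[0,t]$ distinguishes $X$ from $Y$. This proves the claim.

For a fixed final time, all the windows required in (15) are clean once $\delta$ is small. Then

$$
d_t\ge\Delta(t)\ge\alpha\,\delta\,2^{(t-t_2)/(5R\tau)},
$$

with $\alpha>0$ independent of $t$ and $\delta$. Since $\tau\le2/\epsilon$, this proves the lower bound on the growth rate of $\chi_t$.

Next fix $\delta$, and suppose that $Kd_\infty<\eta$. Damage can begin only when one of the two copies flips. By the exchange symmetry,

$$
KP(X\ne Y\text{ somewhere in }[s,t])\le Kd_s+2\sum_{s<r\le t}z_r.\tag{16}
$$

If $\lambda<1$, equation (7) gives $\limsup_rz_r\le C\epsilon\eta$. If $\epsilon\ge\epsilon_0$, the same follows from $z_r\le Kd_r$. For late windows of $5R\tau$ steps, the right-hand side of (16) is thus at most $CR\eta$. With $\eta=\kappa/(CR)$, all these windows are clean. Then (15) forces $\Delta(t)\to\infty$, which is impossible for a probability. Hence $Kd_\infty\ge\eta$, and $\eta$ depends neither on $\epsilon$ nor on $\delta$.

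It remains to bound the growth rate from above for $\lambda<1$. By (16), $Kd_{r+1}\le Kd_r+2z_{r+1}$. Together with (7), this shows that the quantity

$$
Kd_r+\frac{2\lambda'}{1-\lambda'}\,z_r
$$

grows by a factor of at most $1+C\epsilon$ per step after $t_1$. Therefore $d_t\le C(1+C\epsilon)^{t-t_1}d_{t_1}$. Dividing by $d_0$ and letting $\delta\to0$ completes the proof. ∎

## IV. THE PROPORTION OF NONFROZEN NODES

### A. An exact recursion for $\epsilon>0$

The recursion below is of the kind used by Flyvbjerg for the stable core [11]. We have to show that the noisy dynamics actually visits all the input combinations that it counts.

For an infinite set $T$ of times, a trajectory has *type* 0 or 1 along $T$ if it is eventually equal to this value along $T$. Otherwise it has type $*$. Let $v(T)$ be the probability of type $*$. It cannot increase when $T$ is replaced by an infinite subset, and it is unaffected by finite changes of $T$.

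Choose nested infinite sets $T_1\supset T_2\supset\cdots$ such that $v(T_{i+1})$ is within $1/i$ of the infimum of $v$ over the infinite subsets of $T_i$. A diagonal set then has the same value of $v$ as all its infinite subsets. We repeat this for each shift and take a diagonal set again. The result is a set $T$ with the following property: for every $j\ge0$ and every fixed infinite $T'\subset T+j$, the types along $T'$ and along $T+j$ agree almost surely.

Reveal the independent inputs one after the other. By this property, each combination of values of the inputs of type $*$ occurs at infinitely many times in $T+j$, almost surely. Let $n_+$ and $n_-$ count the inputs of type $*$ with positive and negative couplings. Let $L$ be the eventual contribution of the other inputs. Then $H$ takes every integer value in $[L-n_-,L+n_+]$ infinitely often along $T+j$, and eventually takes no other value. Resets with either bit accompany each of these values infinitely often.

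With $v_j=v(T+j)$ we therefore have

$$
v_{j+1}=P(-n_+\le L-h\le n_-),\qquad\phi\ge\sup_jv_j.\tag{17}
$$

The root has type 1 along $T+j+1$ exactly when $L-n_->h$.

### B. Large $K$

Let $w_j$ be the probability of type 0 along $T+j$. By (4) and Fatou's lemma, $Kw_j\le C/\gamma$ and $K(w_j+v_j)\ge1/(C\gamma)$. We claim that

$$
Kv_{j+1}\ge(\mu-o(1))(1+Kv_j)\qquad\text{whenever }Kv_j\le6\theta.\tag{18}
$$

By passing to subsequences, it suffices to treat two cases.

If $Kv_j$ is bounded, then $Kw_j\to\infty$. The event in (17) allows $n_++n_-+1$ values of $L$, and Lemma 1(ii) gives (18).

If $Kv_j\to\infty$, then with probability tending to 1 we have $n_++n_-\le K^{2/3}$ and $n_\pm\ge x$, for some $x=(1-o(1))Kv_j/2$. Lemma 1(iii) gives

$$
Kv_{j+1}\ge(\mu-o(1))\sum_{|i|\le\min(x,x_K)}e^{\gamma i}.
$$

For $x\le x_K$, the sum is at least $2x-1$. For $x>x_K$, it is at least $e^{\gamma x_K}/(C\gamma)$, which is much larger than $\theta$. This proves (18).

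*The case $\lambda<1/2$.* In (11), let first the right and then the left end of $W$ tend to infinity. This gives $K\phi\le(\mu+o(1))(1+K\phi)$. Iterating (18) gives the matching lower bound. Hence $K\phi\to\mu/(1-\mu)$, which completes Theorem 1(b).

*The case $\lambda>1/2$.* By (18), $Kv_j>6\theta$ for some $j$. For any such $j$,

$$
E(L-n_-)\le h+\theta-\tfrac13Kv_j\le h-\tfrac16Kv_j,\qquad E(L+n_+)\ge h+\tfrac12Kv_j .
$$

Both variables are sums of $K$ independent terms in $[-1,1]$. Hoeffding's inequality gives $1-v_{j+1}\le2e^{-Kv_j^2/72}$. One application yields $v_{j+1}\ge1/2$, and a second yields $v_{j+2}\ge1-2e^{-K/288}$. This proves Theorem 1(c).

### C. $h=0$ and $p=1/2$

We now prove Theorem 2. Reversing the couplings, the bits and the initial state of the root turns $X$ into $1-X$. Since $b_0=1/2$, these two trajectories have the same law.

Let $\epsilon=0$, and condition on the flip times of all inputs. Then

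$$
2H=\sum_kc_k+\sum_kc_k(2X_k-1)
$$

is at each time a sum of $2K$ independent fair signs. Carry out simultaneous flips one at a time in a fixed order. The same statement then holds at each intermediate stage.

Between two consecutive flips of the root, $H$ changes its sign. It therefore makes two consecutive steps $\mp1\to0\to\pm1$. A given pair of consecutive steps can do so only if they belong to different inputs, the two signs about to be reversed are equal, and the other $2K-2$ signs add up to zero. The mean number $\Gamma_t$ of flips of a node up to time $t$ thus satisfies

$$
\Gamma_{t+1}\le1+\Lambda_K\Gamma_t,\qquad\Lambda_K=\frac K2\binom{2K-2}{K-1}4^{1-K}.
$$

The sequence $\Lambda_K$ is nondecreasing, and $\Lambda_{11}<0.97$. For $K\le11$ the mean total number of flips is therefore finite. Hence $\phi=0$, and (10) gives the statement about $d_t$.

Let $\epsilon>0$. Types 0 and 1 have the same probability $w_j\le1/2$. By Section IV A, $w_{j+1}=G(w_j)$, where

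$$
G(w)=P\big(\mathrm{Bin}(K,w)+\mathrm{Bin}(K,\tfrac12)>K\big)
$$

with independent binomial variables. We have $G(0)=0$ and $G(1/2)<1/2$. For $K=1$ the function $G$ is linear. For $K\ge2$,

$$
G''(w)=K(K-1)\big[P(\Xi=K-1)-P(\Xi=K)\big],\qquad\Xi=\mathrm{Bin}(K-2,w)+\mathrm{Bin}(K,\tfrac12).
$$

A sum of independent Bernoulli variables is unimodal, and its modes differ from its mean by less than 1 [12]. Since $E\Xi\le K-1$, the function $G$ is convex on $[0,1/2]$. It follows that $w_{j+1}\le2G(1/2)\,w_j$. Hence $w_j\to0$ and $\phi=1$. ∎

## V. DISCUSSION

For large $K$ and integer $h\le0$, the region $\lambda<1$ consists of two different parts. For $\lambda<1/2$, the order survives random decisions at ties. For $1/2<\lambda<1$, it exists only when the memory is perfect. In this second part, the error rate sets the time scale of the chaos, but it affects neither the position of the boundary nor the order of magnitude of the damage. The boundary is that of the neighbouring non-integer thresholds. It also shows in $\phi$, which is a property of a single trajectory and does not depend on how two copies are coupled.

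Several questions remain open. Our results take $N\to\infty$ before $t\to\infty$, and say nothing about attractor lengths in finite networks. We have not located the transition at $\epsilon=0$, but only shown that it does not lie below $\lambda=1$. For $\lambda\ge1$, our bounds on the damage are not uniform as $\epsilon\to0$. For $h=0$ and $p=1/2$, Theorem 2 concerns freezing and does not establish chaos. The criterion $2\lambda>1$ suggests that weak noise causes chaos there from about $K=4$ on, far below the value $K=16$ up to which the noiseless simulations of [4] were frozen. This is a conjecture.

The results bear on the question raised in [4] about the additional fixed points of the yeast model. They do not apply to that particular network of 11 nodes. In the random ensemble, however, a reset is exactly the perturbation discussed there, namely the change of a node whose inputs are at the threshold. For $\lambda<1/2$, such changes keep only a proportion $2\lambda/[(1-2\lambda)K]$ of the nodes moving, and the others settle into a stable pattern. For $1/2<\lambda<1$, they keep almost every node moving, however rarely they occur. In this range, the frozen states are an artefact of the assumption that a tie is never decided differently.
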